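# The effect of local bounds on the synchronized trajectory in scale-free synchronization of multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free protocols for homogeneous multi-agent systems (MAS) often let each agent scale its measurement using a bound on its own weighted in-degree. The synchronized trajectory then depends on these bounds. We ask when this bias can be avoided by linear time-invariant non-collaborative protocols, of any finite order and with any dependence on the local bound. For continuous-time multivariable agents on directed networks we give necessary and sufficient conditions. These compare the rank of the system matrix with the multiplicities of the imaginary eigenvalues. For discrete-time agents on directed networks the bias is unavoidable unless the agents are asymptotically stable. If only undirected networks must be synchronized, it can be avoided in both time domains for every agent model that admits scale-free synchronization on directed networks.

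## 1 Introduction

A protocol for a MAS is *scale-free* if it is designed from the agent model and synchronizes every network containing a directed spanning tree. Stoorvogel, Saberi and Liu [1], building on [2], examined what is gained when agent $i$ knows a bound $q_i$ on its own weighted in-degree and divides its measurement by $1+q_i$. With these local bounds, every stabilizable, detectable and neutrally stable agent model can be synchronized. Without them, they found restrictions on zeros and relative degree in continuous time, and only trivial solutions in discrete time.

The scaling also changes the trajectory on which the agents agree. Integrators on a connected undirected graph, for instance, converge to
$$\frac{\sum_i(1+q_i)x_i(0)}{\sum_i(1+q_i)}$$
instead of their average. Any sufficiently large number is a valid bound, so an agent can dictate the outcome by choosing its bound conservatively.

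This reweighting is familiar for integrators [3]. The usual remedies need more information: Metropolis weights [4] use the degrees of the neighbors, and surplus methods [5] use extra messages and a network-dependent parameter. Sufficient conditions for synchronization with non-identical loops are given in [6, 7, 8], and [9] studies which frequencies of the synchronized trajectory survive network perturbations. To our knowledge, the following question has not been considered. *For which agents can a protocol use the local bounds to achieve synchronization, without the bounds affecting the synchronized trajectory?*

For finite-dimensional linear time-invariant non-collaborative protocols on fixed graphs, we obtain the following results.

- For continuous-time agents on directed networks, we give necessary and sufficient conditions for any number of inputs and outputs. Neutral stability is not assumed.
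- For stabilizable and detectable agents with a single input or a single output that are not asymptotically stable, these conditions reduce to neutral stability and the absence of zeros in the open right half plane. The relative degree and the imaginary zeros are unrestricted.
- For discrete-time agents on directed networks, the bias cannot be removed unless the agents are asymptotically stable.
- If only undirected networks must be synchronized, the bias can be removed in both time domains whenever the problem with local bounds of [1] is solvable.

The main difficulty is necessity, since protocols for different bounds need not commute and may have persistent modes of their own. We show that synchronization on all directed graphs forces their suitably defined residues to be Hermitian in a common inner product (Lemma 4).

### Notation and background

A graph with weights $a_{ij}\ge0$, $a_{ii}=0$, has in-degrees $d_i=\sum_ja_{ij}$ and Laplacian $L=\operatorname{diag}(d_i)-[a_{ij}]$. If it contains a directed spanning tree, zero is a simple eigenvalue of $L$. We then define $w$ by $w^TL=0$ and $\sum_iw_i=1$. For undirected graphs ($a_{ij}=a_{ji}$) on $N$ nodes, $w_i=1/N$.

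Let $\Omega$ be $\{\operatorname{Re}s>0\}$ in continuous time and $\{|s|>1\}$ in discrete time. For a system $(A,B,C)$ of order $n$, an eigenvalue $s_0\in\partial\Omega$ of $A$ is called *critical*, and $\nu(s_0)$ denotes its algebraic multiplicity. We set
$$\rho(s)=\operatorname{rank}\begin{pmatrix}sI-A&-B\\C&0\end{pmatrix}-n,\qquad E=C(sI-A)^{-1},\qquad G=EB.$$

To treat both time domains together, put $s=(1-z)/(1+z)$ in continuous time and $s=1/z$ in discrete time. We use the same symbol for a function of $s$ and of $z$. The set $\overline\Omega\cup\{\infty\}$ becomes the closed unit disc $\overline{\mathbb D}$. The point $s=\infty$ becomes $z_\infty=-1$ in continuous time and $z_\infty=0$ in discrete time.

The Smith–McMillan form in the variable $z$ is
$$G=U\begin{pmatrix}\operatorname{diag}(g_1,g_2,\dots)&0\\0&0\end{pmatrix}V,\tag{1}$$
where $U,V$ are real unimodular polynomial matrices and each $g_{l+1}/g_l$ is a polynomial. For a stabilizable and detectable system, the following hold at each point of $\overline\Omega$ [10]: $\rho$ is the number of $g_l$ that do not vanish there (poles included), and $\nu$ is the sum of their pole orders. Accordingly we set $\rho(z_\infty)=0$.

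We write $e_j$ for the $j$th elementary symmetric function of a tuple, or of the eigenvalues of a matrix. A hat denotes the Laplace transform, or $\hat y=\sum_ty(t)s^{-t-1}$ in discrete time.

## 2 Multi-agent systems, local bounds and the synchronized trajectory

Consider $N$ identical agents
$$x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad \zeta_i=\sum_ja_{ij}(y_i-y_j),\tag{2}$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^p$. Here $x^+$ is the derivative or the forward shift. Agent $i$ measures $\zeta_i$ and knows a *local bound* $q_i>d_i$.

A *protocol family* assigns real matrices $A_q,B_q,F_q,D_q$ to each $q>0$, using only the agent model. Agent $i$ runs
$$\chi_i^+=A_{q_i}\chi_i+B_{q_i}\zeta_i,\qquad u_i=F_{q_i}\chi_i+D_{q_i}\zeta_i.\tag{3}$$
The matrices and the order of the protocol may depend on $q$ in any way. The protocols of [1] are the special case $(A_c,B_c/(1+q),F_c,0)$.

**Definition 1.** A family is *scale-free* on a class of graphs if $x_i-x_j\to0$ for all $i,j$, for every graph in the class, all local bounds and all initial conditions. It is also *unbiased* if, whenever all $\chi_i(0)=0$,
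$$x_i-\bar x\to0,\qquad\text{where}\quad \bar x^+=A\bar x,\quad \bar x(0)=\sum_jw_jx_j(0).\tag{4}$$

If all bounds are equal and $\chi_i(0)=0$, then $\sum w_i\zeta_i=0$ gives $\sum w_ix_i=\bar x$. Hence a scale-free family is unbiased exactly when its synchronized trajectory, with the protocols started at rest, does not depend on the bounds.

**Problem 1.** Find, if possible, a family that is scale-free and unbiased on the class of all graphs containing a directed spanning tree.

**Problem 2.** Find, if possible, a family that is scale-free and unbiased on the class of all connected undirected graphs.

**Remark 1.** Allowing only nearly tight bounds would not make these problems easier. Take two copies of a graph, and join the two copies of node $i$ by an undirected edge of weight slightly below $q_i-d_i$. The bounds are now as tight as we like, and $w$ is replaced by $(w,w)/2$. The solutions that agree on both copies are those of the original network.

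We use the following notation for the cascade of protocol and agent:
$$\tilde A_q=\begin{pmatrix}A&BF_q\\0&A_q\end{pmatrix},\qquad \tilde B_q=\begin{pmatrix}BD_q\\B_q\end{pmatrix},\qquad \tilde C=\begin{pmatrix}C&0\end{pmatrix},$$
$$K_q=-D_q-F_q(sI-A_q)^{-1}B_q,\qquad M_q=GK_q=-\tilde C(sI-\tilde A_q)^{-1}\tilde B_q.$$
Note that $M_q(z_\infty)=0$. The characteristic polynomial of the network is
$$\det\big(I+\operatorname{diag}(M_{q_i})(L\otimes I)\big)\prod_i\det(sI-\tilde A_{q_i}).\tag{5}$$

## 3 Continuous-time results

We first derive necessary conditions for Problem 1 and then show that they are sufficient. All lemmas in this section hold in both time domains.

### 3.1 Necessary conditions

**Theorem 1.** *For continuous-time agents, Problem 1 is solvable only if:*

- **(C1)** *$(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue in $\Omega$;*
- **(C2)** *$\rho(s_0)\ge\nu(s_0)$ for every critical eigenvalue $s_0$;*
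- **(C3)** *$\rho(s)\ge\nu(s_0)$ for every critical eigenvalue $s_0$ and every $s$ with $\operatorname{Re}s>0$.*

**Remark 2.** Conditions (C1) and (C2) follow from synchronization alone. Condition (C3) is the cost of removing the bias. Its proof uses (4) only on undirected graphs with two nodes.

In the rest of this subsection, the family is scale-free on all graphs containing a directed spanning tree. By absorbing constant factors into the protocol, we may assume that $B$ is injective and $C$ is surjective. This does not change $\rho$. We may also assume that $(F_q,A_q)$ is observable, since unobservable protocol states do not affect the agents.

**Lemma 1.** *Let $X(\sigma)$ be a square rational matrix. Suppose the real parts of its eigenvalues are bounded below for small $\sigma$ with $\operatorname{Re}\sigma>0$. Then each eigenvalue branch at $0$ is either bounded or equal to $r/\sigma+o(1/\sigma)$ with $r>0$.*

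*Proof.* Let an unbounded Puiseux branch have leading term $\alpha\sigma^{-k/l}$, with $k,l\ge1$ coprime. All $l$ determinations of this term occur among the branches, so each has nonnegative real part for $\operatorname{Re}\sigma>0$. If $l>1$ they sum to zero. Each is then purely imaginary on an open set, which is impossible. Thus $l=1$, and $\operatorname{Re}(\alpha\sigma^{-k})\ge0$ forces $k=1$ and $\alpha>0$. ∎

For a critical eigenvalue $s_0$, corresponding to $z_0$, we use the coordinate $\sigma=(z_0-z)/(z_0+z)$. It maps $\mathbb D$ onto $\operatorname{Re}\sigma>0$ and $z_0$ to $0$. Part (a) below is a matrix form of the positive-real argument of [1, 2]. The independence of $q$ in part (b) is an instance of the internal model principle [11].

**Lemma 2.**

*(a) Condition (C1) holds and $\tilde A_q$ has no eigenvalue in $\Omega$. For $z\in\mathbb D$, the eigenvalues of $M_q(z)$ have real part at least $-1/(2q)$.*

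*(b) The multiplicity $\mu$ of a critical eigenvalue $s_0$ in $\tilde A_q$ does not depend on $q$, and $\nu(s_0)\le\mu\le\rho(s_0)$. At $s_0$, the matrix $M_q$ has exactly $\mu$ unbounded eigenvalue branches. Their leading terms are $r_j(q)/\sigma$, where $r_1(q)\ge\dots\ge r_\mu(q)>0$.*

*(c) For all $q,q'>0$ and $\alpha,\beta\in\mathbb C$, the function $\det(I+\alpha M_q+\beta M_{q'})$ has a pole of order at most $\mu$ at $s_0$.*

*Proof.* Let $|\lambda-q|<q$, and choose $d<q$ with $|\lambda-d|<d$. For large $N$ and $\omega=e^{2\pi\mathrm i/N}$, we can write
$$1-\lambda/d=\sum_{k=0}^{N-1}c_k\omega^k,\qquad c_k>0,\quad \sum_k c_k=1.$$
The circulant graph with $a_{i,i+k}=dc_k$, $k\ne0$, has in-degrees below $q$. Its Laplacian has the eigenvalue $\lambda$, with a nonconstant eigenvector.

Give all agents the bound $q$. If $(x,\chi)$ is an eigenvector of $\tilde A_q+\lambda\tilde B_q\tilde C$ for an eigenvalue in $\overline\Omega$, synchronization forces $x=0$. Then $F_q\chi=0$ and $\chi$ is an eigenvector of $A_q$, contrary to observability. So $\tilde A_q+\lambda\tilde B_q\tilde C$ is asymptotically stable.

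This gives stabilizability and detectability. Letting $\lambda\to0$ excludes eigenvalues of $\tilde A_q$ in $\Omega$. Moreover,
$$\det(I+\lambda M_q)=\frac{\det(sI-\tilde A_q-\lambda\tilde B_q\tilde C)}{\det(sI-\tilde A_q)}\tag{6}$$
has no zero in $\mathbb D$. Since $1/\lambda$ ranges over $\operatorname{Re}(1/\lambda)>1/(2q)$, part (a) follows.

Let $\mu_q\ge\nu=\nu(s_0)$ be the multiplicity of $s_0$ in $\tilde A_q$. It is the pole order of (6) at $s_0$. By Lemma 1, for all but finitely many $\lambda$ this order equals the number of unbounded branches, and these have the stated form.

In particular, $e_{\mu_q}(M_q)$ has a pole of order $\mu_q$. The minors of $K_q$ have pole order at most $\mu_q-\nu$, the multiplicity of $s_0$ in $A_q$. By the Cauchy–Binet formula, some minor of $G$ of size $\mu_q$ has pole order at least $\nu$. This minor is a polynomial multiple of $g_1\cdots g_{\mu_q}$. So none of these factors vanishes at $z_0$, and $\mu_q\le\rho(s_0)$.

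Finally, let agent 2, with bound $q$, follow agent 1, with bound $q'$, through a single edge of weight $a<q$. Start cascade 2 at zero and cascade 1 at $\tilde B_{q'}v$. Then
$$\hat y_2-\hat y_1=(I+aM_q)^{-1}M_{q'}v.$$
By synchronization, $(I+aM_q)^{-1}M_{q'}$ is analytic at $s_0$. This includes the case $q'=q$, so $(I+aM_q)^{-1}(I+\alpha M_q+\beta M_{q'})$ is analytic there as well. Hence the determinant in (c) has pole order at most $\mu_q$. Taking $\alpha=0$ and $\beta=q'$ gives $\mu_{q'}\le\mu_q$, and equality follows by symmetry. ∎

The next lemma shows that a loss of rank inside $\mathbb D$ forces small residues.

**Lemma 3.** *If $z_1\in\mathbb D$ and $\rho(z_1)<j\le\mu$, then $r_j(q)\le c/q$ with $c$ independent of $q$.*

*Proof.* Suppose $v_1,\dots,v_k$ lie in the open right half plane and $1\le j\le k$. Let $P(\lambda)=\prod_i(1+\lambda v_i)$. By the Gauss–Lucas theorem, the zeros of $P^{(j-1)}$ lie in the open left half plane. Its logarithmic derivative at $0$ is $je_j(v)/e_{j-1}(v)$. Therefore
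$$e_{j-1}(v)\ne0,\qquad \operatorname{Re}\frac{e_j(v)}{e_{j-1}(v)}>0.\tag{7}$$

In $\mathbb D$, the eigenvalues of $X=I+qM_q$ have real part at least $1/2$. By (7), the function $h=e_j(X)/e_{j-1}(X)$ is analytic there with positive real part. At $\sigma=0$ it has a simple pole with residue
$$q\,\frac{e_j(r_1,\dots,r_\mu)}{e_{j-1}(r_1,\dots,r_\mu)}\ge2^{-p}q\,r_j(q).$$
The Herglotz representation gives
$$\operatorname{Re}h\ge2^{-p}q\,r_j(q)\operatorname{Re}(1/\sigma)\qquad\text{in }\mathbb D.$$

It remains to bound $h(z_1)$. Since $\operatorname{rank}M_q(z_1)\le\rho(z_1)<j$, at least $p-j+1$ eigenvalues of $X(z_1)$ equal $1$. The reciprocals $v_i$ of its eigenvalues lie in the disc $|v-1|\le1$, and
$$h(z_1)=e_{p-j}(v)/e_{p-j+1}(v).$$
The tuples in this disc with at least $p-j+1$ entries equal to $1$ form a compact set. The denominator does not vanish on this set, by (7) applied to the nonzero entries. So $|h(z_1)|$ is bounded in terms of $p$ alone. ∎

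The matrices $M_q$ may have poles of high order, even though their eigenvalues have only simple poles. The following lemma lets us compare two of them nevertheless.

**Lemma 4.** *Let $q_1,q_2>0$ and write $M_j=M_{q_j}$. There are positive definite Hermitian $\mu\times\mu$ matrices $R_1,R_2$ such that, for all $\alpha,\beta\in\mathbb C$,*
$$\lim_{\sigma\to0}\det\big(I+\sigma(\alpha M_1+\beta M_2)\big)=\det(I+\alpha R_1+\beta R_2).\tag{8}$$
*In particular, $R_j$ has the eigenvalues $r_1(q_j),\dots,r_\mu(q_j)$.*

*Proof.* We use two classical facts [12]. An algebra of nilpotent complex matrices is simultaneously strictly triangularizable. A nonzero irreducible semigroup of complex matrices spans the full matrix algebra (Burnside's theorem).

*Step 1: directed cycles.* For $0<a<q_j$, put $T_j(a)=aM_j(I+aM_j)^{-1}$. This matrix is analytic in $\mathbb D$ and vanishes at $z_\infty$. Let $W$ be any finite product of such matrices. We claim that $W(z)$ has spectral radius below $1$ for $z\in\mathbb D$.

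No network has an eigenvalue in $\Omega$. Indeed, synchronization forces a corresponding eigenvector to have all $x_i$ equal, and hence all $\zeta_i=0$. It would then be an eigenvector of $\operatorname{diag}(\tilde A_{q_i})$, contrary to Lemma 2(a).

On a directed cycle, the kernel equations of the matrix in (5) read $y_i=Ty_{i+1}$, where $T$ is the matrix $T_j(a)$ of node $i$. Choose the bounds and weights along the cycle to spell $W^k$. By (5), $W(z)^k$ does not have the eigenvalue $1$. So no eigenvalue of $W(z)$ is a root of unity.

If $|\omega|=1$, the function $\det(\omega I-W)$ is nonzero at $z_\infty$. Any zero of it in $\mathbb D$ would persist, by Rouché's theorem, when $\omega$ is moved to a nearby root of unity. Thus the spectral radius of $W$ never equals $1$ in $\mathbb D$. It is continuous and is small near $z_\infty$, which proves the claim.

*Step 2: a limiting pair.* Take $\varepsilon_k\downarrow0$ and evaluate the pair $(T_1(\varepsilon_k),T_2(\varepsilon_k))$ at $\sigma=\varepsilon_k$. By Step 1, all products formed from this pair have trace at most $p$ in modulus. Let $m_k$ be the infimum of the norms of its simultaneous conjugates, and choose a conjugate of norm $\beta_k\le2m_k+1$.

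Suppose $\beta_k\to\infty$ along a subsequence. After division by $\beta_k$, the pairs have a limit point in which every product has trace zero. This limit generates an algebra of nilpotent matrices, so it has a conjugate of norm below $1/4$. Then $m_k\le\beta_k/3$ along a further subsequence, a contradiction. Hence the chosen conjugates are bounded.

At $\sigma=\varepsilon_k$ we have
$$\varepsilon_kM_j=(I-T_j)^{-1}-I,\qquad \det(I-T_j)\to\prod_i(1+r_i(q_j))^{-1}\ne0.$$
So the corresponding conjugates of $(\sigma M_1,\sigma M_2)$ converge along a subsequence to a pair $(R_1,R_2)$ of $p\times p$ matrices.

Let $\Phi$ be a polynomial function of a matrix pair that is invariant under simultaneous conjugation. Then $\Phi(\sigma M_1,\sigma M_2)$ is rational in $\sigma$, so convergence along one sequence implies
$$\lim_{\sigma\to0}\Phi(\sigma M_1,\sigma M_2)=\Phi(R_1,R_2).\tag{9}$$
This gives (8). It also shows that $R_j$ has $\mu$ positive eigenvalues and $p-\mu$ zero eigenvalues. By Lemma 2(c), every $e_k(M_1+M_2)$ has pole order at most $\mu$, so
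$$e_k(R_1+R_2)=0\qquad(k>\mu).\tag{10}$$

Deleting the off-diagonal blocks of a block triangular pair is a limit of conjugations and preserves (9). We may therefore assume that $(R_1,R_2)$ is a direct sum of irreducible pairs.

*Step 3: a common range.* Put $\Theta_j(\tau)=R_j(\tau I+R_j)^{-1}$. Fix $\omega$ with $\operatorname{Re}\omega>0$. For $b>0$ and $\sigma=\varepsilon\omega$,
$$T_j(\varepsilon/b)=\sigma M_j(b\omega I+\sigma M_j)^{-1}.$$
For a product of such matrices, the coefficients of the characteristic polynomial are quotients of polynomial invariants of $(\sigma M_1,\sigma M_2)$. The denominators have nonzero limits. By Step 1 and (9), every product of matrices $\Theta_j(b\omega)$, with $j$ and $b>0$ varying, has spectral radius at most $1$. By continuity this also holds for $\omega=\mathrm i$.

Let $\Sigma$ be the closure of the semigroup generated by all $\Theta_j(\mathrm ib)$, $b>0$. On each nonzero block, $\Sigma$ is irreducible and so contains a basis of the matrix algebra. Since the traces of products with these basis elements are bounded, $\Sigma$ is compact.

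In particular, $\Theta_j(\mathrm ib)$ stays bounded as $b\to0$. Hence $\Theta_j$ is analytic at $0$, and $\Pi_j=\Theta_j(0)\in\Sigma$ is the projection onto $\operatorname{im}R_j$ along $\ker R_j$. It has rank $\mu$. By (10),
$$\det(I-\Theta_1\Theta_2)=\frac{\det(I+(R_1+R_2)/\tau)}{\det(I+R_1/\tau)\det(I+R_2/\tau)}=O(\tau^\mu)\qquad(\tau\to0).$$
This function is not identically zero. For small $\tau$ with $\operatorname{Re}\tau>0$, the eigenvalues of $(I-\Theta_1\Theta_2)^{-1}$ have real part at least $1/2$. By Lemma 1, at least $\mu$ of them are unbounded as $\tau\to0$.

Thus $1$ is an eigenvalue of $\Pi_1\Pi_2$ of multiplicity at least $\mu$. It is semisimple because the powers of $\Pi_1\Pi_2$ are bounded. Its eigenspace is therefore all of $\operatorname{im}\Pi_1$, so $\Pi_1\Pi_2\Pi_1=\Pi_1$.

It follows that both projections annihilate the range of $\Pi_2\Pi_1-\Pi_1$. On a nonzero irreducible block they have no common kernel, and on a zero block they both vanish. Hence $\Pi_2\Pi_1=\Pi_1$, and $\operatorname{im}R_1=\operatorname{im}R_2$. This common range is invariant, so both matrices are invertible on every nonzero block. After discarding the zero blocks, $R_1$ and $R_2$ are invertible of size $\mu$, and (8) still holds.

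*Step 4: a common inner product.* For $b>0$,
$$\exp(-\mathrm ibR_j^{-1})=\lim_{k\to\infty}\Theta_j(\mathrm ib/k)^k\in\Sigma.$$
These matrices have determinants of modulus one, since $R_j$ has real eigenvalues. The elements of $\Sigma$ with this property form a compact semigroup of invertible matrices, and hence a compact group. In a suitable basis this group is unitary. In that basis $R_1^{-1}$ and $R_2^{-1}$ are Hermitian, and their eigenvalues are positive. ∎

*Proof of Theorem 1.* Lemma 2 gives (C1) and (C2). Fix a critical eigenvalue $s_0$ and write $\nu=\nu(s_0)$. We show that, in either time domain, an unbiased family satisfies
$$r_\nu(q_2)\ge r_\mu(q_1)\qquad\text{for all }q_1,q_2>0.\tag{11}$$

First, there is a constant $n\times p$ matrix $X$ such that $\det(EX)$ has a pole of order $\nu$ at $s_0$. To see this, choose coordinates with $C=(I\ \ 0)$. By detectability, the last $n-p$ columns of $s_0I-A$ are independent. Jacobi's identity for complementary minors then gives a $p\times p$ minor of $E$ with the same pole order as $1/\det(sI-A)$.

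Join two agents with bounds $q_1,q_2$ by an undirected edge of weight $a<\min(q_1,q_2)$. Start the protocols at rest, with $x_1(0)=-x_2(0)=Xv/2$. Then
$$\hat y_1-\hat y_2=Yv,\qquad \hat y_1+\hat y_2=a(M_2-M_1)Yv,\qquad Y=(I+aM_1+aM_2)^{-1}EX.$$
By (4), both outputs tend to zero. So $Y$ and $(M_2-M_1)Y$ are analytic at $s_0$. By Lemma 2(c), $\det Y$ vanishes there to order at most $\mu-\nu$. Therefore
$$\det\big(I+\beta(M_2-M_1)\big)=\frac{\det\big(Y+\beta(M_2-M_1)Y\big)}{\det Y}$$
has pole order at most $\mu-\nu$, for every $\beta$.

By (8), $e_k(R_2-R_1)=0$ for $k>\mu-\nu$. Because $R_2-R_1$ is Hermitian, its rank is at most $\mu-\nu$. So $R_1$ and $R_2$ agree on a subspace of dimension $\nu$, and the Courant–Fischer theorem gives (11).

Suppose now that $\rho(z_1)<\nu$ for some $z_1\in\mathbb D$. Fix $q_1$ and let $q_2\to\infty$. Lemma 3 gives $r_\nu(q_2)\to0$, which contradicts (11). This proves (C3). ∎

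### 3.2 Sufficient conditions

**Theorem 2.** *For continuous-time agents, Problem 1 is solvable if (C1)–(C3) hold. The protocols can be chosen asymptotically stable and strictly proper.*

**Remark 3.** Consider a stabilizable and detectable agent with a single input or a single output that is not asymptotically stable. Here $\rho\le1$. By Theorems 1 and 2, Problem 1 is solvable exactly when the agent is neutrally stable and has no zero in the open right half plane. Thus the local bounds can compensate for a high relative degree and for repeated imaginary zeros without bias, but not for a right half plane zero.

If $A$ is asymptotically stable, the zero protocol works. Otherwise, assume (C1) and (C2) and let $\bar\nu$ be the largest multiplicity of a critical eigenvalue. For $l=1,\dots,\bar\nu$, let $\mathcal P_l$ be the set of critical points $z_0$ with $\nu(z_0)\ge l$. Let $\mathcal S$ be the union of $\mathcal P_1$ and the zeros of $g_{\bar\nu}$ in $\overline{\mathbb D}$, which include $z_\infty$. Let $\kappa$ be $n$ plus the largest order of these zeros.

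The next lemma reduces the design to scalar loops with simple poles. Splitting a high-order loop into first-order ones is also the idea behind serial consensus [13].

**Lemma 5.** *Assume (C1) and (C2), and fix a class of graphs containing directed spanning trees. Suppose that real rational functions $f_{l,q}$, for $l\le\bar\nu$ and $q>0$, satisfy:*

1. *The poles of $f_{l,q}$ in $\overline{\mathbb D}$ are exactly the points of $\mathcal P_l$. They are simple, with residues independent of $q$.*
2. *$f_{l,q}$ vanishes to order at least $\kappa$ on $\mathcal S\setminus\mathcal P_l$.*
3. *$I+\operatorname{diag}_i(f_{l,q_i})L$ is invertible on $\overline{\mathbb D}\setminus\mathcal P_l$, for all graphs in the class and all local bounds.*

*Then some family of asymptotically stable, strictly proper protocols is scale-free and unbiased on this class.*

*Proof.* *Construction.* Let $z_0\in\mathcal S$, $\theta=z-z_0$ and $\nu=\nu(z_0)$, with $\nu=0$ at noncritical points. Let $g_1,\dots,g_\gamma$ be the entries in (1) with a pole at $z_0$. Their pole orders $k_1,\dots,k_\gamma$ sum to $\nu$.

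Partition $\{1,\dots,\nu\}$ into $\gamma$ increasing chains, where the $l$th starts at $l$ and has $k_l$ elements. Use the same partition at conjugate points. Let $J$ be the $\bar\nu\times\bar\nu$ matrix with $J_{ll'}=1$ if $l'$ directly follows $l$ in a chain, and zeros elsewhere. Let $\Gamma$ be the diagonal matrix of the residues of the $f_{l,q}$ at $z_0$.

By Hermite interpolation, choose a real polynomial matrix $Z$ that is lower triangular with unit diagonal, and a real rational strictly upper triangular matrix $\Delta$ without poles in $\overline{\mathbb D}\setminus\mathcal P_1$, such that at every $z_0\in\mathcal S$,
$$Z=I-\theta J^T+O(\theta^\kappa),\qquad \Delta=\big((\theta I-J)^{-1}-\theta^{-1}I\big)\Gamma+O(\theta^\kappa).$$
Neither matrix depends on $q$. Put $\Delta_q=\Delta+\operatorname{diag}_l(f_{l,q})$. Near $z_0$,
$$Z\Delta_q=(I-\theta J^T)\big((\theta I-J)^{-1}\Gamma+H_q\big)+O(\theta^{\kappa-\nu}),$$
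where $H_q$ is analytic, diagonal, and zero outside the first $\nu$ rows. Consider row $l$ of $Z\Delta_q$.

- If $l\le\gamma$, row $l$ of $J^T$ is zero, so the pole order is at most $k_l$.
- If $\gamma<l\le\nu$, let $l'$ directly precede $l$ in its chain. Row $l$ of $I-\theta J^T$ is minus row $l'$ of $\theta I-J$, so row $l$ of $Z\Delta_q$ is analytic. Also $g_l(z_0)\ne0$, by (C2).
- If $l>\nu$, the row is $O(\theta^{\kappa-\nu})$, so it vanishes at least to the order of $g_l$.

Hence $Q_q=\operatorname{diag}(g_1,\dots,g_{\bar\nu})^{-1}Z\Delta_qZ^{-1}$ is analytic on $\overline{\mathbb D}$. It vanishes at $z_\infty$, by the choice of $\kappa$. As the protocol, take a minimal realization of $\hat u_i=-K_{q_i}\hat\zeta_i$, where
$$K_q=V^{-1}\begin{pmatrix}Q_q&0\\0&0\end{pmatrix}U^{-1},\qquad\text{so that}\qquad M_q=U\begin{pmatrix}Z\Delta_qZ^{-1}&0\\0&0\end{pmatrix}U^{-1}.$$
This protocol is asymptotically stable and strictly proper. By property 1, $M_q-M_{q'}$ has no pole in $\overline{\mathbb D}$.

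*Synchronization.* All $M_q$ are triangularized by the same similarity. So the first determinant in (5) equals
$$\prod_{l=1}^{\bar\nu}\det\big(I+\operatorname{diag}_i(f_{l,q_i})L\big).$$
By property 3, factor $l$ has no zero in $\overline{\mathbb D}\setminus\mathcal P_l$. At $z_0\in\mathcal P_l$, where the functions $f_{l,q_i}$ have a common residue $c$,
$$\det\big(L+\operatorname{diag}_i(1/f_{l,q_i})\big)=(\theta/c)\operatorname{tr}\operatorname{adj}L+O(\theta^2).$$
The trace is nonzero because zero is a simple eigenvalue of $L$. So factor $l$ has a pole of order exactly $N-1$ at $z_0$.

By (5), the only network eigenvalues in $\overline\Omega$ are the critical eigenvalues of $A$, with multiplicities $N\nu-(N-1)\nu=\nu$. The invariant subspace $\{x_1=\dots=x_N,\ \chi=0\}$ accounts for all of them. Hence $x_i-x_s\to0$ for some solution of $x_s^+=Ax_s$.

*Absence of bias.* If the protocols start at rest, then $\hat y_i=Ex_i(0)-M_{q_i}\hat\zeta_i$. Since $\sum w_i\zeta_i=0$,
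$$\sum_iw_i\hat y_i-E\bar x(0)=-\sum_iw_i(M_{q_i}-M_{q_1})\hat\zeta_i.$$
The right side has no pole in $\overline\Omega$, so $C(x_s-\bar x)\to0$. Detectability gives $x_s-\bar x\to0$. ∎

For a finite set $\mathcal X$ on the unit circle that is closed under conjugation, define
$$\Psi_{\mathcal X}(z)=\sum_{\xi\in\mathcal X}\frac{\xi+z}{\xi-z}.$$
This real rational function has nonnegative real part in $\mathbb D$ and is purely imaginary on the circle, away from its poles.

*Proof of Theorem 2.* By (C3), $\mathcal S$ lies on the unit circle. Fix $l$, put $\mathcal Z=\mathcal S\setminus\mathcal P_l$, and define
$$f(z)=\sum_{\xi\in\mathcal P_l}\frac{1}{\Psi_{\mathcal Z}(z)-\Psi_{\mathcal Z}(\xi)+1-\bar\xi z}.$$
The denominator belonging to $\xi$ has poles on $\mathcal Z$ and a zero at $\xi$. Elsewhere on $\overline{\mathbb D}$ it has positive real part, so this zero is simple. Thus $f$ is real rational, has simple poles exactly on $\mathcal P_l$ within $\overline{\mathbb D}$, vanishes on $\mathcal Z$, and satisfies $\operatorname{Re}f\ge0$. Set
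$$f_{l,q}=fb^\kappa,\qquad b=\frac{f}{f+\varepsilon},\qquad \varepsilon=\frac1{2\kappa q}.$$
Property 2 of Lemma 5 is immediate. Since $|b|\le1$ on $\overline{\mathbb D}$,
$$|f_{l,q}-f|\le\kappa|f|\,|1-b|=\kappa\varepsilon|b|\le\frac1{2q}.\tag{12}$$
This gives property 1, and also $\operatorname{Re}f_{l,q}\ge-1/(2q)$. Consequently,
$$|1+d_if_{l,q_i}|^2-|d_if_{l,q_i}|^2=1+2d_i\operatorname{Re}f_{l,q_i}\ge1-d_i/q_i>0.$$
This is a weak-coupling inequality of the kind used in [7]. It makes the matrix in property 3 strictly diagonally dominant, and Lemma 5 applies. ∎

## 4 Discrete-time results

By [1], discrete-time agents need local bounds unless they are asymptotically stable. We now show that these bounds always affect the synchronized trajectory.

**Theorem 3.** *For discrete-time agents, Problem 1 is solvable if and only if $A$ is asymptotically stable.*

*Proof.* If $A$ is asymptotically stable, use the zero protocol. Otherwise, suppose that a solution exists. By Lemma 2(a), $A$ has a critical eigenvalue, of some multiplicity $\nu\ge1$. In discrete time, $z_\infty=0$ lies inside $\mathbb D$, and $\rho(z_\infty)=0<\nu$. Lemma 3 gives $r_\nu(q)\to0$ as $q\to\infty$, which contradicts (11). ∎

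**Remark 4.** For single-output agents, the bias of any family that is scale-free on directed networks can be computed. Here $\mu=1$ at each critical eigenvalue $s_0$. Start the protocols at rest. Let $\eta_i$ be the residue of $Ex_i(0)$ at $s_0$, and let $\eta$ be the common residue of the $\hat y_i$. Evaluating $\sum_iw_iM_{q_i}^{-1}(\hat y_i-Ex_i(0))=0$ at $s_0$ gives
$$\eta=\frac{\sum_iw_i\eta_i/r_1(q_i)}{\sum_iw_i/r_1(q_i)}.$$
In discrete time, or in continuous time with an open right half plane zero, Lemma 3 gives $1/r_1(q)\ge q/c$. So if $w_i>0$ and the other bounds are fixed, then $\eta\to\eta_i$ as $q_i\to\infty$. Under every such family, this agent can dictate the outcome by enlarging its bound.

## 5 Results for undirected networks

The preceding obstructions arise because the same family must synchronize all directed graphs. They disappear if this requirement is dropped.

**Theorem 4.** *In both continuous and discrete time, Problem 2 is solvable if (C1) and (C2) hold. The protocols can be chosen asymptotically stable and strictly proper.*

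**Remark 5.** By Lemma 2, the theorem covers every agent model for which the problem with local bounds of [1] is solvable. In particular, it covers all stabilizable, detectable and neutrally stable agents. The design uses the bound to narrow a filter around the critical frequencies, while the gain at those frequencies stays fixed.

*Proof.* Fix $l$ and write $\Psi=\Psi_{\mathcal P_l}$. Choose a real polynomial $\varphi$ that equals $1$ on $\mathcal P_l$ and for which $\psi=\Psi+\varphi$ vanishes to order at least $\kappa$ on $\mathcal S\setminus\mathcal P_l$. Let $\mathcal U$ be an open neighborhood of $\mathcal P_l$ on which $\operatorname{Re}\varphi>0$. Set
$$f_{l,q}=\psi\,\frac{\Psi}{\Psi+cq},\qquad\text{where}\quad c>2\sup_{\overline{\mathbb D}\setminus\mathcal U}|\psi\Psi|.$$
The factor $\Psi/(\Psi+cq)$ is analytic on $\overline{\mathbb D}$ and equals $1$ on $\mathcal P_l$. So properties 1 and 2 of Lemma 5 hold.

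For property 3 we use a numerical range argument, in the spirit of [6]. Suppose that $(I+\operatorname{diag}_i(f_{l,q_i})L)y=0$ with $\|y\|=1$, at some $z\in\overline{\mathbb D}\setminus\mathcal P_l$. Then $\psi\Psi\ne0$ at $z$, and
$$(1+cq_i/\Psi)y_i+\psi(Ly)_i=0.$$
Multiplying by $\bar y_i$ and summing gives
$$1+c\bar q/\Psi+\ell\psi=0,\qquad \bar q=\sum_iq_i|y_i|^2,\qquad \ell=y^*Ly.\tag{13}$$
Since the graph is undirected, $0\le\ell\le2\sum_id_i|y_i|^2\le2\bar q$.

If $z\in\mathcal U$, the left side of (13) has real part at least $1$. If $z\notin\mathcal U$, then $\operatorname{Re}(1/\Psi)\ge0$ gives
$$|1+c\bar q/\Psi|\ge c\bar q/|\Psi|>2\bar q|\psi|\ge\ell|\psi|.$$
Both cases contradict (13), so Lemma 5 applies. ∎

## 6 Examples

All agent models below are minimal realizations.

### 6.1 An agent of relative degree two

Let $G=1/(s(s+1))$ in continuous time. Local bounds are necessary here: by Lemma 2, a loop independent of $q$ would be nonzero and positive real, which its relative degree forbids. The family
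$$K_q=\frac{s+1}{(1+s/(4q))^2}$$
solves Problem 1. Indeed, $|M_q-1/s|\le1/(2q)$ on $\overline\Omega$, as in (12), so the last two parts of the proof of Lemma 5 apply.

### 6.2 The agent simulated in [1]

This agent has $G=(s-1)/(s(s^2+1))$. Because of the zero at $s=1$, every family that is scale-free on directed networks is biased, and Remark 4 applies. On undirected networks, Theorem 4 provides an unbiased family.

### 6.3 An agent that is not neutrally stable

In continuous time, let
$$G=\operatorname{diag}\left(\frac1{s^2},\ \frac{s-\alpha}{(s+1)^2}\right),\qquad \alpha\in\mathbb R.$$
Here $\nu(0)=2$. Problem 1 is solvable exactly when $\alpha<0$, while Problem 2 is solvable for every $\alpha\ne0$. A zero in a stable, decoupled channel can thus decide whether the bias is removable.

### 6.4 The discrete-time integrator

Let $x_i^+=x_i+u_i$ and $y_i=x_i$. The usual protocol $(1+q_i)u_i(t)=-\zeta_i(t)$ is biased. On connected undirected graphs, one memory term removes the bias:
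$$(1+q_i)u_i(t)=q_iu_i(t-1)-\zeta_i(t),\qquad u_i(-1)=0.$$
This protocol is stable and has $K_q(1)=1$. The analogue of (13) is
$$(1+\bar q)s^2+(\ell-1-2\bar q)s+\bar q=0,\qquad 0\le\ell\le2\bar q.$$
Its only possible root with $|s|\ge1$ is $s=1$. The last two parts of the proof of Lemma 5 then give convergence to the average. By Theorem 3, no family (3) achieves (4) for this agent on all graphs containing a directed spanning tree.

## 7 Conclusion

We have determined when linear time-invariant non-collaborative protocols can use local bounds on directed networks without making the synchronized trajectory depend on them. In continuous time, this is possible exactly under (C1)–(C3). In discrete time, it is possible only for asymptotically stable agents. Both obstructions come from a loss of rank inside the instability region, which in discrete time contains the zero at infinity.

On undirected networks, (C1) and (C2) suffice in both time domains. We have not characterized the agents that violate (C2) and still admit an unbiased family on undirected networks. Time-varying and nonlinear protocols are also outside the scope of our necessary conditions.
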